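# HOW MANY THRESHOLDS DOES THE STOCHASTIC CASH BALANCE PROBLEM WITH FIXED COSTS NEED?

Claude

*Autonomous unpublished manuscript*

In the stochastic cash balance problem, a firm facing demands of either sign pays a fixed and a proportional cost to raise or lower its inventory. An optimal policy can require a number of thresholds per period that grows with the horizon. We show that a nearly optimal policy does not. Suppose that the horizon is finite, demands are independent with finite means, all costs are nonnegative, and the holding and penalty costs are convex and satisfy the usual slope condition. Then $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ thresholds per period suffice to come within $\varepsilon(C+K)$ of the optimal cost $C$, where $K$ is the larger fixed cost and the implied constant is absolute. Without proportional costs, $2m$ thresholds achieve a factor $1+1/m$. In the worst case, order $1/\varepsilon$ thresholds are necessary. We also prove that the two-sided $(s,S)$ policy read off the dynamic program costs at most twice the optimum, and that the factor 2 is tight for this policy.

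## 1. INTRODUCTION

A firm that manages a cash account, or a stock subject to customer returns, sees its balance drift in both directions. In each period it may order, return, or do nothing, and it then pays for any surplus or shortage. When transactions carry fixed costs, the natural rule is a two-sided $(s,S)$ policy: order up to one target below a lower threshold, return down to another target above an upper threshold, and wait in between.

Such a policy is optimal for Brownian demand (Constantinides and Richard [2]). Under periodic review, Neave [11] proved it optimal under symmetry and unimodality conditions and showed that it can fail otherwise. Chen and Simchi-Levi [1] described the optimal policy through the $(K,Q)$-convexity of Ye and Duenyas [14]. Related results are due to Semple [12] and Federgruen, Liu, and Lu [5], and Feinberg and Lewis [6] treat the infinite horizon. These descriptions leave intervals in which the optimal action is only partly determined. They do not say how complicated a good policy must be there, or what fraction of the optimal cost a simple policy loses.

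In this article we answer both questions for the finite-horizon model of [1] with nonnegative costs. We measure a policy by its number of *pieces*, that is, the intervals on which it either waits or moves to a fixed target. Under Assumption 1 below, we prove the following.

1. Without proportional costs, some policy with $2m+1$ pieces per period is within a factor $1+1/m$ of optimal (Theorem 3.1).
2. With proportional costs, $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ pieces give a loss of at most $\varepsilon$ times the sum of the optimal cost and the larger fixed cost (Theorem 3.2). This count is independent of the horizon, the demand distributions, and the costs.
3. The policy that simply waits in the undetermined intervals of [1] costs at most twice the optimum, and 2 is tight for it (Theorem 3.3).
4. Order $1/\varepsilon$ pieces can be necessary (Theorem 3.4). Thus the first rate is optimal, and the second is optimal up to the logarithmic factor.

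We know of no earlier bound of this kind for the problem. Guarantees for simple policies are known in other inventory models; see, for example, Hu [9]. Halman et al. [8] approximate the value functions of single-item problems by functions with few breakpoints, but their errors compound over time, so the number of breakpoints depends on the horizon and on the size of the data.

Our method prevents this compounding. In each period we shave the peaks of the value function. An error of $\delta$ is accepted only when $m$ peaks are each lowered by $\delta$, and the total variation that can ever be removed is bounded in terms of the optimal cost. This accounting is modeled on the frequent-items algorithm of Misra and Gries [10]. The shaving operation itself is familiar from mathematical morphology [13] and topological persistence [3].

Section 2 sets up the model and the tools, Section 3 contains the four theorems, and Section 4 lists what remains open. Two examples are worked out in the Appendix.

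## 2. MODEL

As in [1], period $n$ is the one with $n$ periods to go, and the horizon is $N$. Moving the inventory from $x$ to $y$ costs

$$c(y,x)=\begin{cases}K+k(y-x)&\text{if } y>x\\ 0&\text{if } y=x\\ Q+q(x-y)&\text{if } y<x.\end{cases}$$

The firm then pays the expected holding and penalty cost $L_n(y)$, and the next period starts at $y-\xi_n$. The discount factor is $\gamma\in(0,1]$.

**ASSUMPTION 1:** *The constants $K,Q,k,q$ are nonnegative. The demands $\xi_n$ are independent with finite means. Each $L_n$ is finite, nonnegative, and convex, with $L_n(y)+ky\to\infty$ as $y\to-\infty$ and $L_n(y)-qy\to\infty$ as $y\to\infty$.*

This assumption holds throughout. The growth condition is the slope condition of [1,11]. Reference [1] requires only $k+q\ge0$; we take all costs nonnegative because our guarantees are relative.

Define

$$\mathcal Mf(x)=\min_y\{c(y,x)+f(y)\},\qquad \mathcal H_nf(y)=L_n(y)+\gamma E f(y-\xi_n).$$

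The optimal costs satisfy $C_0=0$, $H_n=\mathcal H_nC_{n-1}$, and $C_n=\mathcal MH_n$.

A policy is a sequence of rules $y_n(x)$, and $J_N(x)$ denotes its expected cost from the initial level $x$. We bound this cost as follows. If $\theta\in(0,1]$ and nonnegative functions $S_n$ satisfy

$$S_n(x)\ge\theta\,c(y,x)+L_n(y)+\gamma ES_{n-1}(y-\xi_n)\quad\text{at } y=y_n(x),\tag{1}$$

then $\theta J_N\le S_N$ by induction.

**DEFINITION 2.1:** *A rule has $r$ pieces if the line can be partitioned into at most $r$ intervals, on each of which either $y(x)=x$ or $y(x)$ is constant. A policy has $r$ pieces if each of its rules does.*

A two-sided $(s,S)$ policy has three pieces. Three pieces are optimal when $K=Q=0$ (Eppen and Fama [4]). With even one fixed cost, the known description is only partial (Girgis [7]; see [1, Sect. 2]).

Call $f$ *regular* if it is continuous and nonnegative and $f(y)-py\to\infty$ as $|y|\to\infty$ for every $p\in[-k,q]$. Write $\mu_p(f)=\inf_y\{f(y)-py\}$. For regular $f$, choose

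$$T\in\operatorname{argmin}\{f(x)+kx\},\qquad U\in\operatorname{argmin}\{f(x)-qx\},$$

with $T=U$ if $k=q=0$, and put

$$t=\min\{x: f(x)+kx\le K+\mu_{-k}(f)\},\qquad u=\max\{x: f(x)-qx\le Q+\mu_q(f)\}.$$

Then $t\le T\le U\le u$. For $f=H_n$ these are the parameters $t_n,T_n,U_n,u_n$ of [1].

A move from $x$ to $y$ is *profitable* if $c(y,x)+f(y)<f(x)$. Let $\Omega(f)=\{\mathcal Mf=f\}$ be the set where no move is profitable.

**LEMMA 1:** *Let $f$ be regular.*

*(a) The function $\mathcal Mf$ is continuous, and $\mathcal Mf(x)\le c(y,x)+\mathcal Mf(y)$ for all $x,y$. Every optimal target lies in $\Omega(f)$, and $\Omega(f)\subset[t,u]$. To the left of $\Omega(f)$ it is optimal to order up to $T$, and to the right it is optimal to return down to $U$.*

*(b) If $f(x)-qx$ is quasi-convex on an interval, then the points of that interval where no return is profitable form an interval, possibly empty. The same holds for $f(x)+kx$ and orders.*

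*(c) On a maximal interval where some return is profitable, one target is a best return for every point.*

PROOF: (a) Continuity follows from that of the running minima of $f(x)+kx$ and $f(x)-qx$. The inequality follows from the triangle inequality for $c$. Applied to an optimal target $y$, it gives $f(y)\le\mathcal Mf(y)$, so $y\in\Omega(f)$. Ordering up to $T$ is profitable below $t$, and returning to $U$ is profitable above $u$. The last assertion follows because optimal targets lie in $\Omega(f)$.

(b) Put $G(x)=f(x)-qx$. No return is profitable at $x$ exactly when $G(x)\le Q+G(y)$ for all $y<x$. Let $x_0<x<x_1$, where $x_0$ and $x_1$ have this property. If $G(x)\le G(x_1)$, then $x$ inherits it from $x_1$. Otherwise quasi-convexity gives $G\ge G(x)$ on $[x_0,x]$, and $x$ inherits it from $x_0$. Orders are symmetric.

(c) Such an interval has a finite left endpoint $a$, because $G$ equals its running minimum at points arbitrarily far to the left. The running minimum is constant on the interval, so a minimizer of $G$ on $(-\infty,a]$ serves every point. ∎

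We next describe the shaving operation. A continuous function $f$ *has $s$ peaks* on a compact interval $I$ if there are points $x_0<\dots<x_{2s}$ in $I$ with

$$f(x_{2i-1})>\max\{f(x_{2i-2}),f(x_{2i})\},\qquad i=1,\dots,s.\tag{2}$$

A *cap* is an open interval $(a,b)\subset I$ on which $f>f(a)=f(b)$. Its *base* is $f(a)$, and its *height* is $\max_{[a,b]}f-f(a)$. Caps are components of strict superlevel sets, so any two are nested or disjoint. A function has $s$ peaks exactly when it has $s$ disjoint caps.

**LEMMA 2:** *Let $f$ be continuous on a compact interval $I$, and let $m\ge1$ be an integer. There are $\delta\ge0$ and a continuous $g$ with the following properties.*

*(a) We have $f-\delta\le g\le f$, with $g=f$ at the ends of $I$, and $g$ is constant on each component of $\{g<f\}$.*

*(b) If $\delta>0$, then $f-g$ attains the value $\delta$ on at least $m$ components.*

*(c) The function $g$ has fewer than $m$ peaks, and $I$ is a union of at most $m$ intervals on each of which $g$ is quasi-convex.*

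PROOF: Let

$$\delta=\max_{x_0\le\dots\le x_{2m}}\ \min_{1\le i\le m}\big[f(x_{2i-1})-\max\{f(x_{2i-2}),f(x_{2i})\}\big]\ge0,$$

where the points range over $I$. There are no $m$ disjoint caps all of height greater than $\delta$. If $\delta>0$, there are $m$ disjoint caps of height at least $\delta$, and raising their bases gives $m$ disjoint caps of height exactly $\delta$.

Call a cap *low* if its height is at most $\delta$. By continuity, the union of all low caps containing a given low cap is again a low cap. Thus each low cap lies in a maximal one, and the maximal ones are disjoint. A cap of height exactly $\delta$ is maximal. Let $g$ equal the base on each maximal low cap, and let $g=f$ elsewhere. Then $g$ is continuous and satisfies (a) and (b).

Since $g$ is locally constant on $\{g<f\}$, the ends of a cap of $g$ lie outside this set. Every cap of $g$ is therefore a cap of $f$. It is not low, because $g$ is constant on low caps. Hence $g$ has fewer than $m$ disjoint caps.

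Take a largest family $V_1,\dots,V_s$ of disjoint caps of $g$, and let $w_i$ maximize $g$ on $V_i$. These points divide $I$ into $s+1\le m$ intervals. If $g$ were not quasi-convex on one of them, that interval would contain a cap $V$, with base $\ell$, that contains no $w_i$. By maximality of the family, $V\subset V_i$ for some $i$. Replacing $V_i$ by $V$ and the component of $\{g>\ell\}$ containing $w_i$ would enlarge the family, a contradiction. ∎

To *level $f$ at slope $p$ on $I$*, apply Lemma 2 to $f(x)-px$ on $I$, add $px$ back, and leave $f$ unchanged outside $I$. We call $\delta$ the *depth*. A *cut* of a regular function $f$ is either $\mathcal Mf$ or the result of leveling $f$ at slope $0$ or $q$.

The following functional pays for the errors caused by leveling. Here $V(f;[a,b])$ denotes total variation.

**DEFINITION 2.2:** *For a continuous function $f$, let*

$$\beta(f)=\inf_{a\le b}\tfrac12\big\{f(a)+f(b)-V(f;[a,b])\big\}.\tag{3}$$

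*For $d\ge0$ and $z\in\mathbb R$, let*

$$\beta_d(f,z)=\beta(f+\pi_{d,z}),\qquad \pi_{d,z}(x)=q\min\{(z+d-x)^+,\,2d\}.$$

The expression in (3) does not increase as $[a,b]$ grows. We have $\beta(f)\le\inf f$, with equality for quasi-convex $f$. The ramp $\pi_{d,z}$ has slope $-q$ on $Z=[z-d,z+d]$ and is flat elsewhere, and $\beta_0(f,z)=\beta(f)$. If $\beta(f)$ is finite, taking $[a,b]\supset Z$ in (3) gives

$$v_d(f,z):=\beta_d(f,z)-\beta(f)=\tfrac12\big\{q|Z|+V(f;Z)-V(f-qx;Z)\big\}.$$

The right side is additive as a function of the interval $Z$ and lies in $[0,q|Z|]$. Therefore

$$0\le v_d(f,z)\le2qd,\qquad |v_d(f,z)-v_d(f,z')|\le q|z-z'|.\tag{4}$$

For $f\ge0$ we also use

$$\Psi(f,z)=\sup_{0\le p\le q}\{\mu_p(f)+pz\},$$

the largest convex minorant of $f$ whose slopes lie in $[0,q]$. Our last tool is the convex form of Semple's weak concavity [12].

**DEFINITION 2.3:** *A function $f$ is weakly $(K,Q)$-convex if, for $x_0<x_1$ and $\lambda\in(0,1)$,*

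$$f((1-\lambda)x_0+\lambda x_1)\le(1-\lambda)(f(x_0)+Q)+\lambda(f(x_1)+K).$$

By comparing difference quotients, this is equivalent to the existence at each $x$ of a slope $p$ such that

$$f(y)\ge f(x)+p(y-x)-Q\,1\{y<x\}-K\,1\{y>x\}\quad\text{for all } y.\tag{5}$$

Part (b) of the next lemma is essentially Semple's interpolation property. We include the proof for completeness.

**LEMMA 3:** *Let $g$ be a cut of a regular function $f$.*

*(a) For $p\in[-k,q]$ we have $\mu_p(g)=\mu_p(f)$, and $g=f$ at every minimizer of $f(y)-py$. In particular, $\Psi(g,\cdot)=\Psi(f,\cdot)$, and leveling preserves regularity.*

*(b) If $f$ is weakly $(K,Q)$-convex, so is $g$.*

*(c) We have $\beta_d(g,z)\ge\beta_d(f,z)$ for all $d$ and $z$.*

*(d) Suppose that $g$ comes from leveling on $I$ with depth $\delta$. If the slope is $0$, then $\beta(g)\ge\beta(f)+m\delta$. If the slope is $q$ and $I\subset[z-d,z+d]$, then $\beta_d(g,z)\ge\beta_d(f,z)+m\delta$.*

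PROOF: On a bounded component of $\{g<f\}$, the function $g$ is constant, affine with slope $q$, or the minimum of two affine functions with slopes $q$ and $-k$. The last form arises for $g=\mathcal Mf$, because optimal targets lie in $\Omega(f)$. Unbounded components occur only for $g=\mathcal Mf$, which has slope $-k$ on the left one and slope $q$ on the right one.

Thus $g(y)-py$ is concave on every component. If $p\in[-k,q]$, it does not decrease as $y$ moves outward along an unbounded component. Since $g=f$ at finite endpoints, (a) follows.

For (b), fix $x$ and a slope $p$ satisfying (5) for $f$. Since $g(x)\le f(x)$, inequality (5) holds for $g$ at every $y$ with $g(y)=f(y)$. If $g=\mathcal Mf$ and $p<-k$, replace $p$ by $-k$. This weakens (5) for $y<x$, and Lemma 1(a) gives it for $y>x$. In the same way, replace $p>q$ by $q$. The concavity and monotonicity just noted extend (5) from the endpoints of the components, and from $x$ itself, to all $y$.

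For (c), write $\pi=\pi_{d,z}$. On a bounded component, $g+\pi$ is first nondecreasing and then nonincreasing, where either part may be absent. It lies below $f+\pi$ and has the same end values, so its variation there is no larger.

Take $[a,b]$ large enough to contain all finite endpoints of components. If $a$ lies in an unbounded component, move it to the endpoint of that component. This does not change the expression in (3) for $g+\pi$, which is nonincreasing there. Treat $b$ symmetrically. Now $g=f$ at $a$ and $b$. Refining any partition by the endpoints of the components it meets shows that

$$V(g+\pi;[a,b])\le V(f+\pi;[a,b]),$$

which proves (c).

In (d), take $\pi=0$ for slope $0$. In both cases there are $m$ components on which $g+\pi$ is constant while $f+\pi$ has variation at least $2\delta$, unless $\delta=0$. Including their endpoints in the partition improves the last inequality by $2m\delta$. ∎

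**LEMMA 4:** *Let $f\ge0$ be continuous with at most linear growth, and suppose that $\beta(f)\ge0$. Then $h=\mathcal H_nf$ is regular, and*

$$\mu_0(h)\ge\gamma\mu_0(f),\qquad \Psi(h,z)\ge\gamma E\Psi(f,z-\xi_n),\qquad \beta_d(h,z)\ge\gamma E\beta_d(f,z-\xi_n).$$

*If $f$ is weakly $(K,Q)$-convex, so is $h$.*

PROOF: Regularity follows from dominated convergence and $h\ge L_n$. The claims on $\mu_0$ and weak convexity are immediate from the definitions. The function $\gamma E\Psi(f,\cdot-\xi_n)$ is a convex minorant of $h$ with slopes in $[0,q]$, which gives the claim on $\Psi$. Finally,

$$h+\pi_{d,z}=L_n+(1-\gamma)\pi_{d,z}+\gamma E\big[(f+\pi_{d,z-\xi_n})(\cdot-\xi_n)\big].$$

The first two terms are nonnegative and quasi-convex, so the expression in (3) is nonnegative for each. The triangle inequality for total variation now gives the claim on $\beta_d$. ∎

## 3. MAIN RESULTS

Theorems 3.1 and 3.2 use the modified recursion

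$$F_0=0,\qquad f_n=\mathcal H_nF_{n-1},\qquad F_n=\mathcal Mg_n,\tag{6}$$

where $g_n$ is obtained from $f_n$ by finitely many levelings. By induction and Lemmas 1, 3, and 4, the functions $f_n$ and $g_n$ are regular, and $F_n$ has at most linear growth. All three are nonnegative and weakly $(K,Q)$-convex and have $\beta\ge0$. Leveling only lowers a function, so $F_n\le C_n$.

### 3.1. $k=q=0$

This case shows the accounting in its simplest form.

**THEOREM 3.1:** *Under Assumption 1, let $k=q=0$. For every integer $m\ge1$ there is a policy with $2m+1$ pieces such that, for all $x$,*

$$J_N(x)\le C_N(x)+\frac1m\min_yC_N(y)\le\Big(1+\frac1m\Big)C_N(x).$$

PROOF: In (6), obtain $g_n$ by leveling $f_n$ at slope $0$ on its interval $[t,u]$. Then $\Omega(g_n)\subset[t,u]$. By Lemmas 2(c) and 1(b), this set is a union of at most $m$ intervals. On each of the at most $m+1$ complementary intervals, $c(y,x)$ does not depend on $x$ for $y\in\Omega(g_n)$. Hence some rule $y_n$ with $2m+1$ pieces attains the minimum in $\mathcal Mg_n$.

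Put $S_n=F_n+\beta(F_n)/m$ and $y=y_n(x)$. Then

$$\begin{aligned}S_n(x)&\ge c(y,x)+g_n(y)+\beta(g_n)/m\\&\ge c(y,x)+f_n(y)+\beta(f_n)/m\\&\ge c(y,x)+L_n(y)+\gamma ES_{n-1}(y-\xi_n),\end{aligned}$$

by Lemma 3(c), Lemma 3(d), and Lemma 4, respectively. Thus (1) holds with $\theta=1$. The result follows from $F_N\le C_N$ and $\beta(F_N)\le\min F_N$. ∎

### 3.2. General Transaction Costs

**THEOREM 3.2:** *Under Assumption 1, for every $\varepsilon\in(0,1]$ there is a policy with $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ pieces such that, for all $x$,*

$$J_N(x)\le C_N(x)+\varepsilon\big(C_N(x)+\max\{K,Q\}\big).\tag{7}$$

*The implied constant is absolute.*

Decisions now depend on the peaks of $f(x)+kx$ and $f(x)-qx$, which $\beta(f)$ does not see. On the side with the larger fixed cost, a small tolerance in the transaction cost will be enough. On the other side, we level on blocks of doubling length and charge the errors to the local functionals $\beta_d$.

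PROOF: Reflecting the line exchanges $(K,k)$ with $(Q,q)$, so assume $K\ge Q$. If $K=0$, all cost-to-go functions are convex and three pieces are optimal. Let $K>0$, and set

$$\eta=\varepsilon/6,\qquad D=\lceil\log_2(1+4/\eta)\rceil,\qquad m=\lceil4D/\eta\rceil.$$

*Step 1: The levelings.* Fix $n$ and write $f=f_n$. Let $t,T,U,u$ and $\mu_p$ be those of $f$.

Suppose that $q>0$. Put $\bar q=(1-\eta/2)q$, let $\bar U$ minimize $f(x)-\bar qx$, and define

$$\rho=\frac{2K}{\eta q},\qquad a=\max\Big\{\bar U-\rho,\ \frac{\mu_0-\mu_q-K}{q}\Big\},\qquad d_j=\frac{2^jK}{q}.$$

The blocks

$$I_j=[a+d_j-d_0,\ a+2d_j-d_0],\qquad j=0,\dots,D-1,$$

tile an interval $[a,b]$ with $b\ge a+2\rho\ge\bar U+\rho$. Let $I$ be the smallest interval containing $[t,u]$ and $[a,b]$. Level $f$ at slope $0$ on $I$ to obtain $f^0$. Then level at slope $q$ on each block to obtain $g=g_n$.

If $q=0$, put $I=[a,b]=[t,u]$ and perform only the first leveling, so that $g=f^0$.

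By Lemma 3(a), the numbers $\mu_p$ are unchanged, and $T,U,\bar U$ remain minimizers of the corresponding functions.

Moreover, $g$ has fewer than $m$ peaks on $I$. To see this for $q>0$, take points as in (2) for $g$. Move each odd-indexed point to a maximizer of $g$ between its neighbors. Then move each even-indexed point to a minimizer between its neighbors, using an end of $I$ where a neighbor is missing. The new points are local extrema of $g$ or ends of $I$. Since $g$ is strictly increasing on each component of $\{g<f^0\}$, we have $g=f^0$ at all of them. They therefore exhibit as many peaks of $f^0$, and Lemma 2(c) applies.

*Step 2: A rule for returns.* Let $R(x)=\min_{y\le x}\{c(y,x)+g(y)\}$. We construct on $I$ a rule $y^-(x)\le x$, with at most $3mD+2$ pieces, such that

$$(1-\eta)\,c(y^-(x),x)+g(y^-(x))\le R(x).\tag{8}$$

On $[a,b]$, take a best return when one is profitable and wait otherwise. This interval is a union of at most $mD$ intervals on which $g(x)-qx$ is quasi-convex. By Lemma 1(b) and (c), each contributes at most three pieces. This finishes the construction if $q=0$.

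Let $q>0$. For $x<a$ we wait, and we claim that no return is profitable there. If a return is profitable at a point $x$, the slope in (5) exceeds $q$. Hence

$$g(w)\ge g(x)+q(w-x)-K\quad\text{for all } w>x.\tag{9}$$

If $x<\bar U$, combining (9) at $w=\bar U$ with $g(x)\ge g(\bar U)-\bar q(\bar U-x)$ gives $\bar U-x\le\rho$. Thus $x\ge\bar U-\rho$ in every case. If $x<U$, then (9) at $w=U$ gives $\mu_q\ge\mu_0-qx-K$. If $x\ge U$, the same inequality follows from $\mu_q+qx\ge g(U)\ge\mu_0$. Therefore $x\ge a$, as claimed.

For $x>b$ we return to $\bar U$. Since $x-\bar U\ge\rho$ and $K\ge Q$,

$$R(x)\ge g(\bar U)+\bar q(x-\bar U)\ge g(\bar U)+(1-\eta)q(x-\bar U)+K\ge g(\bar U)+(1-\eta)c(\bar U,x).$$

This establishes (8).

*Step 3: Adding orders.* We construct a rule $y_n$, all of whose orders go to $T$, such that

$$(1-\eta)\,c(y_n(x),x)+g(y_n(x))\le\mathcal Mg(x)\quad\text{for all } x.\tag{10}$$

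Outside $I$ we have $g=f$, so $\Omega(g)\subset I$. We therefore order up to $T$ on the left of $I$ and return to $U$ on its right. Both moves are optimal for $g$.

No order is profitable at $x\ge T$. This is clear at $T$. If an order were profitable at $x>T$, the slope in (5) would be less than $-k$. Taking $y=T$ in (5) would then give $g(x)+kx\le\mu_{-k}+Q\le\mu_{-k}+K$, which excludes a profitable order. So we use $y^-$ on $I\cap[T,\infty)$.

On $I'=I\cap(-\infty,T)$ we have

$$\mathcal Mg(x)=\min\{R(x),\ \kappa(x)+g(T)\},\qquad\text{where }\kappa(x)=K+k(T-x).$$

On a piece where $y^-$ returns to a fixed target, choose whichever of that target and $T$ makes the left side of (10) smaller. The two values are affine in $x$, so the piece splits into at most two, and (10) holds.

It remains to treat the pieces where $y^-$ waits. There $R=g$. Call a point $x\in I'$

- *forced* if $g(x)-g(T)>\kappa(x)$;
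- *forbidden* if $g(x)-g(T)<(1-\eta)\kappa(x)$.

Remove the forbidden points from $I'$, and let $O$ be the union of those components of the remaining set that contain a forced point. On the waiting pieces, order exactly when $x\in O$. This satisfies (10).

We show that $O$ has at most $2m$ components. If it has at least $s+1$, then there are points

$$x_1<x_1'<\dots<x_s<x_s'<x_{s+1}:=T$$

in $I$, with $x_i$ forbidden and $x_i'$ forced for $i\le s$. The indices fall into two cases.

Case 1: $g(x_i')\le g(x_i)$. Then $\kappa(x_i')<(1-\eta)\kappa(x_i)$. The function $\kappa$ is nonincreasing and at least $K$ on $I'$. Also,

$$\kappa(x_1)-K\le g(x_1)-g(T)<(1-\eta)\kappa(x_1),$$

so $\kappa(x_1)<K/\eta$. Hence at most $\eta^{-1}\ln(1/\eta)\le m$ indices fall into this case.

Case 2: $g(x_i')>g(x_i)$. We also have

$$g(x_i')-g(T)>\kappa(x_i')\ge\kappa(x_{i+1})>g(x_{i+1})-g(T).$$

Thus $g$ has a cap inside $(x_i,x_{i+1})$. These caps are disjoint, so by Step 1 at most $m-1$ indices fall into this case.

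It follows that $s\le2m-1$. Each component of $O$ adds at most two pieces, so $y_n$ has at most

$$2(3mD+3)+4m+2=O(\varepsilon^{-1}\log^2(2/\varepsilon))$$

pieces.

*Step 4: Paying for the errors.* If $q=0$, put $B(h,z)=\beta(h)$. If $q>0$, put $B(h,z)=\beta(h)+\sum_{j=0}^{D-1}B_j(h,z)$, where

$$\begin{aligned}B_j(h,z)&=\min\big\{\beta_{d_j}(h,z)+2\mu_0(h),\ \ \beta(h)+2\Psi(h,z)+4K\big\}\\&=\beta(h)+2\mu_0(h)+\min\big\{v_{d_j}(h,z),\ \ 2\Psi(h,z)-2\mu_0(h)+4K\big\}.\end{aligned}\tag{11}$$

By the first line of (11) and Lemma 3, no cut decreases any term of $B$. By the same line and Lemma 4,

$$B(f_n,z)\ge\gamma EB(F_{n-1},z-\xi_n).\tag{12}$$

We claim that

$$B(g,z)-B(f,z)\ge m\,(f(z)-g(z))\quad\text{for all } z.\tag{13}$$

By Lemma 3(d), the first leveling raises the term $\beta$ by at least $m(f(z)-f^0(z))$. If $g(z)<f^0(z)$, then $z$ is interior to one block $I_j$. For such $z$, the definition of $a$ gives

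$$\Psi(f,z)-\mu_0\ge\mu_q+qz-\mu_0\ge q(z-a)-K\ge qd_j-2K.$$

Since $v_{d_j}\le2qd_j$ by (4), the first argument attains the minimum in (11), both before and after the leveling on $I_j$. The block has length $d_j$, so $I_j\subset[z-d_j,z+d_j]$. Lemma 3(d) shows that this leveling raises $B_j$ at $z$ by at least $m(f^0(z)-g(z))$. This proves (13).

Next, for $y=y_n(x)$,

$$B(g,y)\le B(g,x)+4D\,c(y,x).\tag{14}$$

Only the minimum in the second line of (11) depends on the position. In a return, it rises by at most $q(x-y)$, by (4) and because $\Psi$ is nondecreasing. In an order, $y=T$ lies at or to the left of a minimizer of $g$, so $\Psi(g,T)=\mu_0$. The minimum is then at most $4K$ at $T$, and it is nonnegative at $x$. Summing over $j$ gives (14).

Finally, put $S_n(x)=F_n(x)+B(F_n,x)/m\ge0$. Since $4D/m\le\eta$, at $y=y_n(x)$ we have

$$\begin{aligned}S_n(x)&\ge(1-\eta)c(y,x)+g(y)+B(g,x)/m\\&\ge(1-2\eta)c(y,x)+g(y)+B(g,y)/m\\&\ge(1-2\eta)c(y,x)+f(y)+B(f,y)/m\\&\ge(1-2\eta)c(y,x)+L_n(y)+\gamma ES_{n-1}(y-\xi_n).\end{aligned}$$

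The first inequality uses (10) and the fact that $F_n$ is a cut of $g$. The others use (14), (13), and (12), in that order. Thus (1) holds with $\theta=1-2\eta$.

Both $\beta(F_N)$ and $\Psi(F_N,x)$ are at most $F_N(x)$, so $B(F_N,x)\le(1+3D)F_N(x)+4DK$. Therefore

$$(1-2\eta)J_N(x)\le S_N(x)\le(1+\eta)C_N(x)+\eta K.$$

Since $\eta=\varepsilon/6\le1/6$, this implies (7). ∎

The term $\varepsilon\max\{K,Q\}$ is charged once for the whole horizon. Whenever $C_N(x)\ge\max\{K,Q\}$, the guarantee is a factor of $1+2\varepsilon$.

### 3.3. The Two-Sided $(s,S)$ Policy

Chen and Simchi-Levi [1] determine the optimal action outside $[t_n,u_n]$ and restrict it inside. The next result shows that waiting on this whole interval at most doubles the cost. It needs no leveling and has no additive term.

**THEOREM 3.3:** *Under Assumption 1, the policy*

$$y_n(x)=\begin{cases}T_n&\text{if } x<t_n\\ x&\text{if } t_n\le x\le u_n\\ U_n&\text{if } x>u_n\end{cases}\tag{15}$$

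*satisfies $J_N(x)\le2C_N(x)$ for all $x$. For this policy the constant 2 cannot be lowered, even when $K=Q$ and $k=q=0$.*

PROOF: The idea is to compare the policy with two optimally managed inventories, one on each side of it. For $p\in[-k,q]$, define

$$\begin{aligned}A_p^-f(x)&=\inf_y\{f(y)-p(y-x)+K\,1\{y>x\}\},\\ A_p^+f(x)&=\inf_y\{f(y)-p(y-x)+Q\,1\{y<x\}\}.\end{aligned}$$

Put $A_p=A_p^-+A_p^+$ and $Wf=\sup_{p\in[-k,q]}A_pf$. For $f\ge0$ we have $0\le Wf\le2f$.

For all $x,y,y'$ and $p\in[-k,q]$,

$$c(y',y)+p(y'-y)+K\,1\{y>x\}\ge K\,1\{y'>x\}.$$

Together with $C_n\le H_n$, this gives $A_p^-C_n=A_p^-H_n$. The same holds for $A_p^+$, so $WC_n=WH_n$. We verify (1) for $S_n=WC_n$ and $\theta=1$.

Case 1: $t_n\le x\le u_n$. Write $H_n=L_n+h$. Let $p(\xi)$ attain the supremum in $WC_{n-1}(x-\xi)$. For $n=1$ take $p(\xi)=0$. For $n>1$ take the least maximizer, which is measurable because $A_pH_{n-1}(x)$ is continuous in $(p,x)$. Put $p=\gamma Ep(\xi_n)\in[-k,q]$. Exchanging infimum and expectation gives

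$$A_ph(x)\ge\gamma E\,WC_{n-1}(x-\xi_n).$$

It therefore suffices to prove that

$$WH_n(x)\ge L_n(x)+A_ph(x).\tag{16}$$

Let $s$ be a subgradient of $L_n$ at $x$. If $p+s\in[-k,q]$, then $A_{p+s}H_n(x)\ge2L_n(x)+A_ph(x)$, and (16) follows.

Suppose that $p+s<-k$. Since $x\ge t_n$, the infimum in $A^-_{-k}H_n(x)$ is attained at some $y_1\le x$. Let $y_2$ attain the infimum in $A^+_{-k}H_n(x)$, and put $\Delta=y_1+y_2-2x$. Using the same two points in $A_ph(x)$ gives

$$A_{-k}H_n(x)-A_ph(x)\ge L_n(y_1)+L_n(y_2)+(k+p)\Delta.$$

If $\Delta\le0$, the right side is at least $2L_n(x)+(s+k+p)\Delta\ge L_n(x)$. If $\Delta>0$, then $y_1\le x<y_2$, so $L_n(y_1)+L_n(y_2)\ge L_n(x)$, and also $(k+p)\Delta\ge0$. Either way (16) holds. The case $p+s>q$ is symmetric and uses $x\le u_n$.

Case 2: $x<t_n$. By the definition of $t_n$,

$$WH_n(x)\ge A_{-k}H_n(x)\ge K+2\big(H_n(T_n)+k(T_n-x)\big)\ge c(T_n,x)+WH_n(T_n).$$

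Applying Case 1 at $T_n$ gives (1).

Case 3: $x>u_n$. This is symmetric to Case 2.

Hence $J_N\le WC_N\le2C_N$. Tightness is shown in the Appendix. ∎

### 3.4. A Lower Bound

**THEOREM 3.4:** *For every integer $r\ge1$ there is an instance satisfying Assumption 1, with $K=Q=1$, $k=q=0$, $\gamma=1$, $N=2r+3$, and time-dependent $L_n$, in which $C_N(0)<3$ and every policy with $r$ pieces satisfies*

$$J_N(0)\ge C_N(0)+\frac1{32r}.$$

The proof is in the Appendix. In this instance a policy with $r$ pieces loses a factor of at least $1+1/(96r)$, and the guarantee (7) requires $r\ge1/(128\varepsilon)$.

## 4. CONCLUDING REMARKS

An optimal policy can be arbitrarily complicated in the intervals left undetermined by $(K,Q)$-convexity, but the complexity needed for a given accuracy depends on the accuracy alone. Without proportional costs, Theorems 3.1 and 3.4 show that the worst-case relative loss of the best policy with $r\ge3$ pieces has exact order $1/r$.

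Several questions remain open. We do not know whether the logarithmic factor or the one-time term $\varepsilon\max\{K,Q\}$ in Theorem 3.2 can be removed. The factor 2 is tight for the parameters in (15), but other two-sided $(s,S)$ parameters may have a better worst case. Finally, our bounds concern the size of a policy, and we make no claim about the time needed to compute it.

## APPENDIX

In both examples $K=Q=1$, $k=q=0$, and $\gamma=1$.

PROOF OF TIGHTNESS IN THEOREM 3.3: Let all demands be zero. Fix $\lambda\ge3$, and put

$$\alpha=\frac{2\lambda}{\lambda+1},\qquad z_n=(-\lambda)^n,\qquad L_n(x)=\alpha\,|1-x/z_n|.$$

Since $\alpha\ge3/2$, the inequality $L_n(x)<1$ requires $1/3<x/z_n<5/3$. For a given $x$, this holds for at most one $n$. An $n$-period path with $i$ transactions therefore pays a holding cost of at least 1 in at least $n-i-1$ periods. Hence $H_n\ge n-1$.

Moving to $z_j$ in each later period $j$ shows that $H_n(z_n)=n-1$. For $n\ge2$ we have $L_n(z_{n-1})=2$, and so $H_n(z_{n-1})\le2+(n-2)=n$. Thus $z_n$ and $z_{n-1}$ both lie in $[t_n,u_n]$. They have opposite signs, so this interval contains 0.

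Starting at 0, policy (15) therefore waits in periods $N,\dots,2$ and pays at least $\alpha(N-1)$, whereas $C_N(0)\le N$. The ratio approaches 2 as $N$ and $\lambda$ grow. ∎

PROOF OF THEOREM 3.4: Put $m=2r$. In the first period, let $-\xi_N$ be uniform on the $2m$ points $0,\frac12,1,\dots,m-\frac12$, and let $L_N(y)=E\operatorname{dist}(y-\xi_N,[0,m])$, so that $L_N(0)=0$. All later demands are zero. Label the remaining periods chronologically as stages $0,1,\dots,m+1$, with holding and penalty costs

$$\begin{array}{ll}|x+m-\tfrac14|/m&\text{at stage }0,\\[2pt] 4(j-x)^++(x-m)^+/m&\text{at stage } j=1,\dots,m,\\[2pt] 4|x-m-1|&\text{at stage } m+1.\end{array}$$

For $1\le j\le m+1$, put $\sigma_j=(m+1-j)/m\le1$. The least possible cost remaining after the decision at stage $j$ is $\sigma_j$, attained by staying at $m+1$. Indeed, a further transaction costs 1, and staying at $x$ to the end costs at least

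$$\sigma_j(x-m)^++4|x-m-1|\ge\sigma_j.$$

Let $\Gamma(x)$ be the optimal cost from the start of stage 1. Then $\Gamma\ge1$ everywhere, and $\Gamma(x)=2$ for $x\le\frac12$.

Let $x\in\{i,i+\frac12\}$, where $0\le i<m$ is an integer. Waiting is free through stage $i$ and costs at least 2 at stage $i+1$. Making the first transaction at stage $j\le i+1$ leads to an optimal total of $1+\sigma_j\le2$, which decreases in $j$. Hence $\Gamma(x)=1+\sigma_{i+1}=2-i/m$.

The optimal cost after the decision at stage 0 is $H(x)=|x+m-\frac14|/m+\Gamma(x)$. The first term exceeds 1 for $x>\frac12$, so

$$\min H=H(\tfrac14-m)=2,\qquad H(i)=3-\frac1{4m},\qquad H(i+\tfrac12)=3+\frac1{4m}.$$

From any of the $2m$ points, the best transaction at stage 0 leads to a total of 3. It is therefore optimal to wait at $i$ and to move at $i+\frac12$, and either wrong choice loses at least $1/(4m)$. A transaction in the first period leads to a total of at least 3. Consequently $C_N(0)=3-1/(8m)$.

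Now take a policy with $r$ pieces. If it transacts in the first period, it loses at least $1/(8m)=1/(16r)$. Otherwise, consider its rule at stage 0. The set where this rule does not move is a union of at most $r$ intervals. So for at most $r$ values of $i$ does the rule both wait at $i$ and move at $i+\frac12$. For each of the other values, of which there are at least $m-r=r$, it errs at a point of probability $1/(2m)$. Its expected loss is at least

$$r\cdot\frac1{2m}\cdot\frac1{4m}=\frac1{32r}.\qquad∎$$
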